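# Learning Message-Passing Automata with Linearly Many Queries and No Given Channel Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many questions about scenarios are needed to infer a message-passing automaton (MPA). Bollig, Katoen, Kern, and Leucker learn three classes of channel-bounded MPA, at a cost that can be exponential in the size of the MPA. We learn larger classes: existentially bounded MPA with an unknown bound, existentially bounded safe product MPA, and MPA and product MPA without any bound. The number of queries is linear in the size of the MPA, which is optimal, plus a term log\* B if the channel bound B is unknown. We also prove that no algorithm learns bounded product MPA or unbounded safe product MPA.

## 1 Introduction

Requirements for a distributed system are often collected as scenarios, drawn as message sequence charts (MSCs). A design model instead describes each process by a state machine. Active learning leads from one to the other: an algorithm asks an engineer to classify scenarios and to inspect candidate models until a model is accepted. As a person supplies the answers, the number of queries is a central cost.

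Bollig, Katoen, Kern, and Leucker [7, 8] developed this approach for message-passing automata (MPA). They proved three classes learnable [7, Theorems 3–5]: universally bounded MPA, existentially bounded MPA with a bound supplied in advance, and universally bounded safe product MPA. Their extension of Angluin's algorithm L\* [3] explores a finite automaton that stores the channel contents, and may ask exponentially many queries. Learnability of universally bounded product MPA is posed as an open question in [7].

This paper enlarges the learnable classes and reduces the number of queries exponentially. Table 1 collects the results. There, k is the number of processes, ℓ is the size of the target in bits, and B is its channel bound. The learner does not know ℓ, and all its hypotheses lie in the class being learned. The first two columns hold for both universal and existential bounds.

| | bound given | bound unknown | no bound |
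|---|---|---|---|
| all MPA | 4ℓ | 4ℓ + log\* B | 4ℓ |
| safe product MPA | 4(k+1)ℓ | (k+1)(4ℓ + log\* B) | not learnable |
| product MPA | not learnable (B ≥ 2) | not learnable | 4kℓ |

**Table 1.** Numbers of queries that suffice

Three lower bounds accompany the table. Every learnable class requires Ω(ℓ) queries. The dependence on an unknown bound cannot be removed. Finally, our gain concerns queries and not running time, and for safe product MPA with an unknown bound this is unavoidable: no learner has both polynomially many queries and hypotheses of polynomial size.

The main technical step is to decide whether an existentially bounded regular MSC language is accepted by a safe product MPA. Decidability was shown by Alur et al. [2] for bounded high-level MSCs and by Lohrey [20] for globally cooperative ones, and it is used in [7] for universally bounded languages. All these languages are special cases of ours, although we do not determine the complexity. Genest et al. [14] decide existential B-boundedness of an MPA that is already known to be deadlock-free. Recent results on global types [11, 23] concern scenarios that can be scheduled synchronously.

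On the learning side, we build on the halving algorithm [4, 19]. Refuting an inadmissible majority vote by a few membership queries is an idea from [15, 16], and biased votes appear in [5, 6]. Our negative result on product MPA starts from the undecidability of weak realizability [2]. That theorem excludes the learning setup in which a language is represented by its linearizations [7, Proposition 7]. To our knowledge, [8] does not go beyond setups of this kind, whereas we exclude every algorithm. Learning has also been studied for synchronous products [22], negotiations [21], and broadcast protocols [12], none of which have FIFO channels.

Sections 2 and 3 introduce MSCs and MPA. Section 4 describes the learning setting and the general algorithm. Section 5 proves the entries of Table 1, and Section 6 proves the lower bounds.

## 2 Message Sequence Charts

Fix a set *Proc* of k ≥ 2 processes and a finite set *Msg* ⊇ {0,1} of messages. Each ordered pair of distinct processes is a FIFO channel. The set Act_p of actions of p consists of the sends !(p,q,a) and the receives ?(p,q,a), for q ≠ p and a ∈ *Msg*. Let Act be the union of these sets, and let w↾p be the projection of w ∈ Act\* onto Act_p.

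A word is *proper* if, in each of its prefixes and on each channel, the sequence of received messages is a prefix of the sequence of sent messages. The remaining messages are *pending*. A proper word is *complete* if nothing is pending at its end. For b ≥ 1, it is *b-bounded* if no prefix has more than b pending messages on one channel.

**Definition 1 (MSC).** For a proper word w, the tuple [w] = (w↾p)_{p∈Proc} is a *partial MSC*, and w is a *linearization* of it. It is an *MSC* if w is complete. We write P ⪯ P′ if P↾p is a prefix of P′↾p for every p.

Since channels are FIFO, this agrees with the usual definition by partial orders. An MSC is *∃b-bounded* if some linearization is b-bounded, and *∀b-bounded* if all are. These MSCs form the sets MSC_∃b and MSC_∀b. Throughout, Q stands for ∀ or ∃. A set K of MSCs is *Qb-bounded* if K ⊆ MSC_Qb, and *Q-bounded* if this holds for some b.

Let Lin^b(K) be the set of b-bounded linearizations of members of K. We call K *b-regular* if it is ∃b-bounded and Lin^b(K) is regular. Such a language is given by a deterministic finite automaton (DFA) for Lin^b(K).

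**Lemma 1.** *Let u and w be proper with [u] ⪯ [w]. For each p, mark the first |u↾p| actions of p in w. Let w₁ be the marked and w₂ the unmarked subword.*

*(a) The word uw₂ is a linearization of [w]. It is b-bounded if u and w are.*

*(b) The word w₁ is a linearization of [u]. It is b-bounded if w is b-bounded and u is complete.*

*Proof:* The projections are as required, so it remains to count messages. Fix a channel and a prefix v of w. Let s, r be the numbers of sends and receives in u, and s′, r′ those in v.

After u followed by the unmarked letters of v, the number of sends minus receives is max(s,s′) − max(r,r′). This lies between 0 and max(s−r, s′−r′), which proves (a). After the marked letters of v, the difference is min(s,s′) − min(r,r′) ≥ 0. If s = r, it is at most s′ − r′, which proves (b). □

A *cut* of a complete word w marks an initial segment of each process, in such a way that the send matching any marked receive is marked. The marked subwords of cuts are proper and represent exactly the partial MSCs P ⪯ [w].

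**Lemma 2.** *For every b, one can construct a finite automaton that recognizes the complete b-bounded words equipped with a cut. Its last state gives, for each channel, the first b+1 messages pending after the marked subword (all of them if there are fewer). Moreover, MSC_∃b and MSC_∀b are effectively b-regular.*

*Proof:* The automaton stores the messages in transit, together with the marks of their sends. It also stores the set of processes on which it has seen an unmarked letter. This suffices to verify the cut. The messages pending after the marked subword are those with a marked send and an unmarked receive, and the automaton records the first b+1 of them per channel.

The complete b-bounded words thus form a regular language. By Lemma 1(a), such a word represents a ∀b-bounded MSC iff none of its cuts leaves b+1 messages pending on a channel. This is a regular condition. □

## 3 Message-Passing Automata

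**Definition 2 (MPA [7, 9]).** An MPA A consists of a finite nonempty set *Sync* of synchronization messages, finite state sets S_p with transitions Δ_p ⊆ S_p × Act_p × *Sync* × S_p, one initial state in ∏_p S_p, and a set F ⊆ ∏_p S_p of final states.

A send appends its message and its synchronization message to the channel. A receive removes such a pair from the head of the channel. Runs start with empty channels, and a configuration is final if its state lies in F and all channels are empty. Let L(A) be the set of MSCs whose linearizations label runs to a final configuration.

Membership in L(A) is decidable. The language Lin^b(L(A)) is effectively regular, as b-bounded runs visit finitely many configurations. Two MPA are *equivalent* if their languages agree.

We call A a *product MPA* if |*Sync*| = 1 and F = ∏_p F_p. It is then a tuple of finite automata with *local languages* L_p(A), and it accepts an MSC M iff M↾p ∈ L_p(A) for all p. An MPA is *safe* if every run can be continued to a final configuration.

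The classes of all, product, and safe product MPA are denoted by MPA, MPA^p, and MPA^sp. For a class 𝒞, the subclasses 𝒞_QB and 𝒞_Q consist of the members with a QB-bounded and a Q-bounded language, respectively. The *size* ‖A‖ is the number of bits in a description that lists the transitions and the initial and final states, using binary names. For product MPA, the sets F_p are listed.

**Theorem 1 ([13]; see [7, Theorem 2]).** *From a b-regular language K, one can compute an MPA H with L(H) = K.*

For a set K of MSCs, let K↾p = {M↾p | M ∈ K}. An MSC M is *locally in* K if M↾p ∈ K↾p for all p. A partial MSC P is *implied* by K if each P↾p is a prefix of a word in K↾p. A *completion* of P in K is an MSC M ∈ K with P ⪯ M.

**Lemma 3 ([1]).** *If A is a product MPA, then every MSC that is locally in L(A) belongs to L(A). If A is also safe, then L(A) ≠ ∅, and every partial MSC implied by L(A) has a completion in L(A).*

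*Proof:* As |*Sync*| = 1, local runs on the projections of a proper word combine into a run of A on that word. If A is safe, this run can be continued to a final configuration, and so can the empty run. □

Our examples use two processes p and q, while all others have the local language {ε}. We abbreviate the actions of p towards q by !a and ?a, and extend this notation to bit strings. For a word u of such actions, its *dual* is the word of q obtained by exchanging sends and receives. Let E = {!0?0, !1?1}\*. A DFA is *trim* if all its states lie on accepting paths. Its transition function may be partial.

A *queue machine* is a product MPA in which q runs the minimal trim DFA for the dual of E, so that q returns every bit it receives. The bits that p has sent and not yet got back form the *queue*. Queue machines can simulate Turing machines [9]. A queue machine is safe if p can always proceed to a final state with an empty queue. An MSC in which the queue exceeds length 2b+1 is not ∃b-bounded, since q holds at most one bit.

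*Example 1.* Consider the queue machine in which p sends m arbitrary bits and then receives m bits. It is safe and ∀m-bounded, has size O(m log m), and accepts one MSC for each x ∈ {0,1}^m. In any linearization, the part up to the last send of p determines x, and so does the remainder. A DFA that represents this language by linearizations therefore needs 2^m states, all of which the algorithm of [7] has to discover. Our learners ask O(m log m) queries.

## 4 An Extension of the Halving Algorithm

### 4.1 The Learning Setting

A *Teacher* knows a target A in a class 𝒞 and answers three kinds of queries about L = L(A).

- A *membership query* asks whether a given MSC lies in L.
- An *equivalence query* presents a hypothesis H ∈ 𝒞. The answer is *yes* if L(H) = L, and otherwise an MSC in the symmetric difference L(H) △ L.
- A *completion query* presents a partial MSC and obtains a completion of it in L. It may only be asked if a completion exists.

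These are the queries of [7], where the third is the request for a word of L₂. As there, we need it only for safe product MPA.

**Definition 3.** A *learner* for 𝒞 is a deterministic algorithm that, for every target in 𝒞 and all correct answers, obeys these rules and eventually obtains *yes*. The class is *learnable* if it has a learner.

In [7], learnability means that there is a *learning setup*. A setup specifies a domain D of words, an equivalence ≈ on D with finite classes, and a set of rules (L₁, L₂), where L₁ is finite and ≈-closed and L₂ is nonempty and decidable. Call a regular language *admissible* if it is contained in D, is ≈-closed, and meets L₂ whenever it contains L₁. These conditions must be decidable for DFA, with computable witnesses of failure. Finally, the setup provides an effective bijection from the admissible languages to the members of 𝒞 up to equivalence.

We relate the two notions through covers. A *cover of 𝒞 within 𝒞′* is a computable sequence of members of 𝒞′ that contains an equivalent of each member of 𝒞. A sequence in 𝒞 is *dense* if, for each A ∈ 𝒞 and each finite set S of MSCs, one of its members agrees with A on S.

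**Proposition 1.** *Let 𝒞 contain infinitely many inequivalent MPA.*

*(a) The class 𝒞 has a learning setup iff it has a cover within itself.*

*(b) If 𝒞 has a computable dense sequence and some class 𝒞′ ⊇ 𝒞 is learnable, then 𝒞 has a cover within 𝒞′.*

*Proof:* (a) Given a setup, list the admissible DFA and apply the bijection.

Conversely, take a cover. Inequivalence of MPA is semi-decidable, so we can list the members of the cover that are inequivalent to all earlier ones. This gives a cover H₀, H₁, … without equivalent members. Take D = a\*, the identity for ≈, and the rules ({a^i}, {a^{i+1}}) for i ≥ 0. A DFA language R is admissible iff Ra ⊆ R, which is decidable with witnesses. The admissible languages are ∅ and the sets a^i a\*. Map them to H₀ and H_{i+1}, respectively.

(b) Consider a finite dialogue with the learner that contains no *yes* to an equivalence query. Whether its answers are correct for a target depends only on which of the finitely many MSCs in the dialogue the target accepts. List all such dialogues that are correct for some member of the dense sequence. Whenever the next query is an equivalence query, output its hypothesis.

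All outputs lie in 𝒞′. For any target in 𝒞, the dialogue preceding the final query is listed, by density. Hence an equivalent of the target is output. □

The learners below propose only members of their class, even if the answers are wrong. Running them on all possible answers gives a cover, and hence a setup. Our negative results exclude both learners and setups. So the classification in Table 1 is valid for either notion.

### 4.2 Halving with an Unknown Channel Bound

The majority vote of a set of MPA need not be realizable in 𝒞. We delegate this difficulty to a subroutine, named after the intermediary in [7].

**Definition 4.** An *assistant of cost c* for 𝒞 is an algorithm that receives b and a b-regular language K, and asks at most c queries about a target in 𝒞 with language L. Any hypothesis it presents belongs to 𝒞 and has the language K. It either obtains *yes* to an equivalence query or returns an MSC in K △ L.

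Let log\* B be the number of times the map x ↦ 2^x must be applied to 1 to reach at least B.

**Theorem 2.** *Suppose that 𝒞 has an assistant of cost c. Then 𝒞_QB is learnable with 4c‖A‖ queries. The class 𝒞_Q is learnable with c(4‖A‖ + log\* B) queries, where B is least such that the target A is QB-bounded.*

*Proof:* The learner for 𝒞_Q is the following.

```
b := 1
for t = 1, 2, 4, 8, ... do
    V := the set of all MPA descriptions with fewer than t bits
    while V is not empty do
        K := { M in MSC_Qb | more than half of the members of V accept M }
        run the assistant on (b, K), and stop if it obtains yes
        let M be the MSC that it returns
        if M is in K           then remove from V the members that accept M
        else if M is in MSC_Qb then remove from V the members that reject M
        else                        b := 2^b
```

The language Lin^b(K) is a Boolean combination of Lin^b(MSC_Qb) and the languages Lin^b(L(A′)) for A′ ∈ V. By Lemma 2, K is effectively b-regular. Every hypothesis lies in 𝒞_Qb.

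In the last case of the loop, M belongs to L and is not Qb-bounded. Hence b < B, and this case occurs at most log\* B times.

In the other two cases, at least half of V is removed, and only members that misclassify M. Initially |V| < 2^t, so stage t has at most t such rounds. Let t₀ ≤ 2‖A‖ be the least power of two above ‖A‖. In stage t₀ the target belongs to V and is never removed, so no later stage is entered. There are thus at most 2t₀ − 1 ≤ 4‖A‖ − 1 removal rounds, and one final round.

For 𝒞_QB, start with b = B. The last case then never occurs. □

## 5 Learning Message-Passing Automata

We now treat the rows of Table 1 in turn.

### 5.1 Learning General Message-Passing Automata

**Proposition 2.** *From a finite nonempty set V of MPA, one can compute an MPA that accepts exactly the MSCs accepted by more than half of the members of V.*

*Proof:* Add a state ⊥ to every local automaton of every member. Allow a transition to ⊥ from every state, including ⊥, on every action and synchronization message. Leave the final states unchanged. This preserves the languages, and every member now has a run on every proper word.

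Form the product of the members, process by process, with tuples of synchronization messages. Its runs on a word are the tuples of runs of the members. Declare a global state final if more than half of its components are final. □

**Theorem 3.** *The classes MPA and MPA_QB are learnable with 4‖A‖ queries, and MPA_Q is learnable with 4‖A‖ + log\* B queries. Only equivalence queries are used.*

*Proof:* Submitting the MPA of Theorem 1 is an assistant of cost 1, so Theorem 2 covers the bounded classes. For the class MPA, run the same algorithm with the set of all MSCs in place of MSC_Qb, and obtain the hypotheses from Proposition 2. □

### 5.2 Safe Product MSC Languages

A safe MPA with an ∃b-bounded language can have infinitely many reachable configurations. Exceeding the bound is therefore no evidence of an error, in contrast to the universal case in [7, Proposition 5]. We show that a suitably chosen error still has a witness that a finite automaton can recognize.

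**Proposition 3.** *From b and a nonempty b-regular language K, one can compute one of the following:*

1. *a safe product MPA H with L(H) = K;*
2. *an MSC that is locally in K but not in K;*
3. *a partial MSC that is implied by K but has no completion in K.*

*Proof:* Each K↾p is a projection of Lin^b(K) and hence regular. Let H_p be a trim DFA for it, and let H be the product MPA formed by these DFA. Then L(H) consists of the MSCs that are locally in K.

Call a proper word u *implied* if [u] is implied by K, and *good* if [u] has a completion in K. Call it *bad* if it is implied but not good. The implied words are exactly the labels of runs of H. We first decide whether a bad word exists.

*Bounded bad words.* Let G be the deterministic automaton that tracks the states of all H_p, the channel contents up to length b, and the state of a total DFA for Lin^b(K). It accepts when that DFA does, and we keep only its reachable states. Then G has a run on exactly the b-bounded implied words, and it accepts Lin^b(K). Write c(u) for the state reached on u.

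By Lemma 1(a), a b-bounded implied word u is good iff an accepting state is reachable from c(u). We can thus find a b-bounded bad word if there is one, which gives outcome 3. Assume from now on that there is none.

*A criterion for the remaining bad words.* For a word or set of actions y, let proc(y) be the set of processes that execute an action in it. For a word y, let first(y) be the set of first letters of its nonempty projections. Call a pair (c, Φ), with c a state of G and Φ ⊆ Act, *blocked* if G has no path from c with a label vf such that

f ∈ Φ and proc(v) ∩ proc(Φ) = ∅.

This property is decidable. We claim that a bad word exists iff there are words u, z and an action e such that

(∗) u is b-bounded, uz is good, uze is implied, and (c(u), first(ze)) is blocked.

Suppose that (∗) holds and that [uze] has a completion M ∈ K. By Lemma 1(a), M has a b-bounded linearization uy, so y labels a path from c(u). Each (ze)↾p is a prefix of y↾p. Hence the first letter of y that is executed by a process in proc(ze) exists and belongs to first(ze). This contradicts blockedness. Therefore uze is bad.

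Conversely, among all bad words and all their factorizations uy with u b-bounded, choose one with |y| minimal. By our assumption y is nonempty, say y = ze. By minimality, uz is good. Suppose that (c(u), first(y)) is not blocked, and let vf witness this. Then uvf is b-bounded and implied, and v shares no process with y.

We check that uvy is proper. Consider a prefix uvy′ and a channel. Its sender occurs in at most one of v and y′, so the sequence sent in uvy′ extends both the sequence sent in uv and that sent in uy′. Its receiver also occurs in at most one of them, so the received sequence equals that of uv or that of uy′. As uv and uy′ are proper, the received sequence is a prefix of the sent one.

Each projection of uvy is a projection of uv or of uy, so uvy is implied. Since [uy] ⪯ [uvy], it is bad. Now [uvf] ⪯ [uvy], and Lemma 1(a) gives a bad word (uvf)y″ with |y″| = |y| − 1. This contradicts minimality and proves the claim.

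*Deciding the criterion.* Consider words w ∈ Lin^b(K) equipped with a cut and with a distinguished prefix u that is entirely marked. Let z consist of the marked letters after u. Then u is b-bounded and uz is good. Conversely, every pair (u, [uz]) with these two properties arises in this way: extend u to a b-bounded linearization of a completion of [uz] by Lemma 1(a), and take the cut that represents [uz]. Condition (∗) depends only on u, [uz], and e.

By Lemma 2, a finite automaton recognizes these annotated words and can compute

- the state c(u) and the set first(z),
- the state of each H_p after (uz)↾p, and
- the first message pending on each channel after uz, if there is one.

For each action e, these data determine whether uze is implied and whether (c(u), first(ze)) is blocked. So (∗) reduces to reachability in a finite automaton. If it can be satisfied, we obtain a bad word uze and outcome 3.

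*No bad word exists.* By Lemma 1(a), the label of any run of H then extends to a linearization of a member of K. The H_p are deterministic, so the run itself extends to a final configuration. Hence H is safe.

Moreover, each M ∈ L(H) has a completion in K and is therefore ∃b-bounded, by Lemma 1(b). It remains to compare the regular languages Lin^b(K) ⊆ Lin^b(L(H)). Equality gives outcome 1, and a word in the difference gives outcome 2. □

By Lemma 3, outcomes 2 and 3 exclude every safe product MPA for K, as does K = ∅.

**Corollary 1.** *It is decidable whether a given b-regular MSC language is the language of a safe product MPA.*

### 5.3 Learning Safe Product Message-Passing Automata

**Proposition 4.** *MPA^sp has an assistant of cost k+1.*

*Proof:* Let L be the target language. If K = ∅, ask for a completion of the empty partial MSC and return it. Otherwise apply Proposition 3. In outcome 1, submit H and return the counterexample, if any.

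In the other outcomes, let P be the MSC or partial MSC that was computed. For each p, search for an MSC M_p ∈ K such that P↾p equals M_p↾p (outcome 2) or is a prefix of it (outcome 3). Ask membership queries for these k MSCs. If some M_p is rejected, return it.

Otherwise all M_p belong to L, and Lemma 3 applies. In outcome 2, it gives P ∈ L \ K, and we return P. In outcome 3, it shows that P has a completion in L. We ask for one and return it. It is not in K, because P has no completion there. □

Together with Theorem 2, this gives:

**Theorem 4.** *MPA^sp_QB is learnable with 4(k+1)‖A‖ queries, and MPA^sp_Q is learnable with (k+1)(4‖A‖ + log\* B) queries.*

Boundedness cannot be dropped.

**Theorem 5.** *MPA^sp has neither a learner nor a learning setup.*

*Proof:* Consider the product MPA formed by total DFA whose languages are cofinite. They can be listed effectively. They are safe, since from any configuration all processes can send sufficiently many messages and then receive everything that is pending.

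They are also dense. Given A and a finite set S, let n exceed the number of events of every member of S. Take as local language of p the words M↾p with M ∈ S ∩ L(A), together with all words longer than n. By Lemma 3, the result agrees with A on S. By Proposition 1, it now suffices to refute a cover H₀, H₁, … of MPA^sp within itself.

Call an MSC an *n-MSC* if its projection onto p begins with (!0)^n !1. As H_n is safe, it accepts an n-MSC iff its automaton for p can read this word from the initial state. This is decidable. If so, search for an accepted n-MSC and let g(n) be its number of events. Otherwise let g(n) = 0. The function g is total and computable.

Build a queue machine that sends 0^n 1 for an n of its choice. It then deterministically computes g(n), executes more than g(n) further actions, empties the queue, and enters its only final state. This machine is safe because g is total. For each n it accepts an n-MSC, and all n-MSCs that it accepts have more than g(n) events. So it is equivalent to no H_n. □

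### 5.4 Learning Product Message-Passing Automata

Without safety the situation is reversed: the unbounded class is learnable, and the bounded ones are not.

**Theorem 6.** *MPA^p is learnable with 4k‖A‖ equivalence queries.*

*Proof:* Use the stages of Theorem 2, with V restricted to product MPA. In each round, submit the product MPA H in which L_p(H) consists of the words that lie outside L_p(A′) for fewer than |V|/(k+1) members A′ ∈ V. These languages are effectively regular. On a counterexample M, remove the members that misclassify M.

If H rejects M, then at least |V|/(k+1) members reject M at one process, and they are removed. If H accepts M, then fewer than k|V|/(k+1) members reject M, and all others are removed. Since (k/(k+1))^k ≤ 1/2, stage t has at most kt unsuccessful rounds. The total number of queries is at most k(4‖A‖ − 1) + 1. □

**Proposition 5.** *From a deterministic Turing machine T, one can compute a product MPA A_T such that*

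*(a) every member of L(A_T) is locally in L(A_T) ∩ MSC_∀2;*

*(b) if T does not halt on the empty tape, then A_T is ∀2-bounded;*

*(c) if T halts on the empty tape, then A_T is not ∃-bounded.*

*Proof:* Assume that T never leaves the left end of its tape and that its initial state s₀ is not halting. Let Γ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator #. Let φ: Γ³ → Γ give the next content of a cell from that cell and its two neighbours. Here # never changes, and a head moving onto # is lost. Encode Γ by blocks of c bits, with 0^c for the blank ␣ and 0^{c−1}1 for #.

We define a regular language U of actions of p by a DFA with three phases.

1. It reads !0 (?0 !0 !0)^{cn−1} ?0 !1 for some n ≥ 1.
2. It keeps a window (γ₁,γ₂,γ₃), initially (#, (s₀,␣), ␣), and works in rounds. A round consists of c pairs of a receive followed by a send. The bits sent encode φ(γ₁,γ₂,γ₃). The bits received must encode some γ ∈ Γ, and the next window is (γ₂,γ₃,γ). The phase ends after the first round in which γ carries the halting state.
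3. It reads a word of (R R !0)\* R, where R = {?0, ?1}.

The DFA can be chosen so that no state has both a sending and a receiving transition. Write out(u) and in(u) for the bit strings sent and received in u. Then u ∈ U is determined by out(u) and in(u): the state fixes the direction of the next action, and the two strings fix its bit.

Suppose that p receives exactly the bits it has sent, in order. Phase 1 then leaves the code of ␣^{n−1}# in the queue. Let z₀z₁z₂ be the initial window, and let z₃, z₄, … be this queue content followed by the symbols sent in Phase 2. For i ≥ 1 we have

z_{i+n+2} = φ(z_{i−1}, z_i, z_{i+1}).

So this sequence lists the successive configurations of T on n+1 cells, separated by #. In Phases 1 and 2, the i-th receive comes after the i-th send. Hence every u ∈ U with out(u) = in(u) performs this faithful simulation, and such a word exists only if T halts.

Let A_T have the local language U ∪ E at p and its dual at q. Every u ∈ U ∪ E is a sequence of blocks, each consisting of one or two sends followed by one or two receives. Thus u and its dual form an MSC in which the two processes take turns sending one or two messages. A process starts a turn only after it has received all messages of the preceding turn. This MSC is ∀2-bounded, which proves (a).

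Any MSC accepted by A_T consists of some u ∈ U ∪ E and the dual of some v ∈ U ∪ E, with out(u) = out(v) and in(u) = in(v). The map (out, in) is injective on U and on E. If T does not halt, the two images are disjoint, because out = in holds throughout E and nowhere in U. Then u = v, which proves (b).

If T halts, the faithful simulation reaches Phase 3 for all large n, and Phase 3 can empty the queue. Together with the dual of a word of E at q, this gives an accepted MSC whose queue reaches length cn. This proves (c). □

**Theorem 7.** *No class 𝒞 with MPA^p_∀2 ⊆ 𝒞 ⊆ MPA^p_∃ has a learner or a learning setup. This includes MPA^p_∀, MPA^p_∃, and MPA^p_QB for all B ≥ 2.*

*Proof:* The ∀2-bounded product MPA with finite local languages can be listed effectively. They are dense in MPA^p_∀2. Indeed, given A and a finite set S, take the projections of S ∩ L(A) as local languages. The resulting language lies between S ∩ L(A) and L(A).

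By Proposition 1, a learner or a setup for 𝒞 would give a cover H₀, H₁, … of MPA^p_∀2 within MPA^p_∃. We claim that T does not halt iff

L(A_T) ∩ MSC_∃2 ⊆ L(H_i) for some i.

If T does not halt, then A_T is equivalent to some H_i by Proposition 5(b). Conversely, the inclusion implies L(A_T) ⊆ L(H_i), by Proposition 5(a) and Lemma 3. Then A_T is ∃-bounded, so T does not halt, by Proposition 5(c).

For each i, the inclusion amounts to Lin²(L(A_T)) ⊆ Lin²(L(H_i)) and is decidable. Non-halting would therefore be semi-decidable, a contradiction. □

## 6 Lower Bounds

All three kinds of queries are allowed in this section.

### 6.1 The Size of the Target

The first construction follows the known n log n bound on the VC dimension of DFA [17]. Its targets belong to every class in Table 1. For fixed *Proc* and *Msg*, the linear dependence on ‖A‖ is therefore optimal.

**Theorem 8.** *For every d ≥ 1, there is a family of ∀1-bounded safe product MPA of size O(d2^d) on which every learner needs at least d2^d queries in the worst case.*

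*Proof:* For a table f: {0,1}^d × {1,…,d} → {0,1}, consider the words i 0^{j−1} 1 f(i,j), one for each cell (i,j). They are accepted by a trim DFA with O(2^d) states. It reads i along a binary tree and then remembers the part of row i that has not been skipped, which is a bit string of length at most d. Replacing each letter a by !a?a gives a safe ∀1-bounded queue machine of size O(d2^d). Each cell has two possible MSCs, exactly one of which is accepted.

The Teacher fills in f during the dialogue. A membership query concerns at most one cell, which he fixes. For a completion query, he takes any table consistent with the cells fixed so far, returns a completion for that target, and fixes its cell accordingly. For an equivalence query, he chooses a free cell and fixes it so that the hypothesis misclassifies the MSC for the value 0. He returns that MSC.

Each answer fixes at most one cell, and he never has to say *yes* to an equivalence query while a cell is free. □

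### 6.2 The Channel Bound

The map b ↦ 2^b in Theorem 2 can be replaced by any faster computable function, which slows the growth of the term log\* B. Some dependence on B always remains.

**Theorem 9.** *For none of MPA_∀, MPA_∃, MPA^sp_∀, and MPA^sp_∃ is there a learner whose number of queries is bounded by a computable function of ‖A‖.*

*Proof:* For a Turing machine T, let C_T be a queue machine that simulates T on the empty tape and adds one tape cell in each step. Between steps it may empty its queue and stop, and it must do so when T halts. If T halts, C_T is safe and has a finite language, so it lies in all four classes. Otherwise C_T is not ∃-bounded.

Let C_T^t be the variant that must stop after at most t steps. It always lies in all four classes. The languages L(C_T^t) increase with t, and their union is L(C_T).

Suppose that a learner asks at most h(‖A‖) queries, where h is computable. Simulate it with answers according to L(C_T), finding counterexamples and completions by exhaustive search. If T halts, at most h(‖C_T‖) queries are answered.

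If T does not halt, each finite part of this dialogue is correct for C_T^t with t large. The learner must therefore ask a further legal query. A hypothesis is ∃-bounded and so differs from C_T. A requested completion exists in L(C_T^t) ⊆ L(C_T). Hence every search succeeds, and the dialogue never ends.

So T does not halt iff more than h(‖C_T‖) queries are answered. This would make non-halting semi-decidable. □

### 6.3 The Size of the Hypotheses

The last bound combines Angluin's approximate fingerprints [5] with a promise version of the equality function, a standard device in communication complexity (cf. [10]). We use Kleitman's theorem [18]: a subset of {0,1}^m of Hamming diameter at most 2r < m has at most as many elements as a Hamming ball of radius r.

**Theorem 10.** *Let d = 2^t with t ≥ 1. There is a family of safe product MPA, with size and universal channel bound polynomial in d, such that every learner using product hypotheses has a dialogue for one of these targets in which it asks at least d^t queries or presents a hypothesis with at least exp(d²/2) states.*

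*Proof:* Let m = d⁴. Call x, y ∈ {0,1}^m *far* if they agree in at most d³ positions. Call the pair *allowed* if x = y or if x and y are far. For an allowed pair and β ∈ {0,1}, define the MSC M(x,y,β) as follows.

- Process p executes !x ?y, followed by !0?0 if β = 1 and by ?0!0 if β = 0.
- Process q receives x_i and sends y_i, for i = 1,…,m. It then sends 0 and receives 0.

The projection onto q does not depend on β.

*The targets.* For I ∈ {1,…,m}^t, the target A_I consists of two trim DFA. That of q accepts its words for the allowed pairs. That of p accepts its words for all x and y, with β = 1 exactly if x and y agree at all positions in I. These DFA need O(m²) and O(m2^t) states, respectively, and A_I is ∀(m+1)-bounded.

The MPA A_I is safe. Whatever the remaining bits of x are, q can finish an allowed pair: it continues to copy if it has copied so far, and otherwise it complements from now on. Process p accepts every y, and the final exchange always succeeds.

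*An approximation.* Let L₀ consist of all M(x,x,1) and all M(x,y,0) with x and y far. A far pair agrees at all positions in I for at most a fraction (d³/m)^t = d^{−t} of the tuples I. So each MSC is classified differently from L₀ by at most that fraction of the targets.

Likewise, a partial MSC without a completion in L₀ has one for at most that fraction of the targets. Indeed, if it has one for some target, it must contain an action of p after ?y. It then determines a far pair x, y together with β = 1.

*Small hypotheses differ from L₀.* Suppose that a product MPA agrees with L₀ on all MSCs M(x,y,β). For each x, fix an accepting local run of p on !x ?x !0?0, and take its state after !x. If far words x and y have the same state, then p accepts !x ?y !0?0. Since M(x,y,0) is accepted and q does not see β, the MSC M(x,y,1) is accepted too, which is wrong.

The words that share a state thus form a set of diameter at most m − d³, which is even. By Kleitman's theorem and Hoeffding's inequality, this set has at most

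2^m exp(−2(d³/2)²/m) = 2^m exp(−d²/2)

elements. So p has at least exp(d²/2) states.

*The Teacher.* Suppose that the learner only ever uses smaller hypotheses on these targets. The Teacher answers according to L₀, with counterexamples of the form M(x,y,β). Each answer rules out at most a fraction d^{−t} of the targets.

After at most d^t − 2 answers, more than that fraction remains. A completion query must be legal for all remaining targets, so it can be answered from L₀. An equivalence query has a counterexample, as shown above. The Teacher can therefore give d^t − 1 answers without accepting a hypothesis, and some target is consistent with all of them. □

All answers in this proof have length polynomial in d. Hence no learner for MPA^p, MPA^sp_∀, or MPA^sp_∃ runs in time polynomial in the size of the target, its channel bound, and the length of the answers.

## 7 Conclusion and Future Work

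The three classes shown learnable in [7] can be learned with linearly many queries, up to a log\* term for an unknown channel bound. The same holds for existentially bounded MPA without a given bound, for existentially bounded safe product MPA, and for unbounded MPA and product MPA. Bounded product MPA and unbounded safe product MPA cannot be learned by any algorithm. In particular, the question left open in [7] has a negative answer.

Several questions remain. We do not know whether the factor k is necessary for the product classes, and we have not treated product MPA with the fixed bound B = 1. The exact complexity of the problem in Corollary 1 is open, as is the query complexity of safe MPA with synchronization messages.
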